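\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\re}{\operatorname{Re}}

\title{Lipschitz Continuous Eigensystem Realization\\ without a Singular Value Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Eigensystem Realization Algorithm (ERA) builds a reduced model from the leading singular vectors of a block Hankel matrix. Its output can jump when two singular values cross, and its perturbation bounds depend on gaps and condition numbers. We show that an explicit modification of the ERA avoids this. For stable discrete-time systems with $m$ inputs and $\ell$ outputs, including finite impulse responses, the modified algorithm returns a stable model of order at most $r$ and reproduces every system of order at most $r$. It is globally Lipschitz from the spectral norm of the Hankel operator to the $\mc H_2$ norm of the model, with constant $O(\sqrt{\min\{r,\ell+m\}})$. For one input and one output the constant is therefore absolute: it does not depend on the order, the length of the impulse response, the poles, or the singular values. The constant has optimal order when $\ell$ and $m$ are comparable, and no constant independent of $r$ is possible if the model is measured in the Hankel norm. For finite impulse responses, we also prove gap-free forward error bounds when the SVD is inexact or is computed by randomized subspace iteration.
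\end{abstract}

\section{Introduction}
Consider the discrete-time linear system
\begin{equation}\label{eqn:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $m$ inputs and $\ell$ outputs. We call it stable if all eigenvalues of $A$ lie in the open unit disk. An impulse experiment reveals $D$, which needs no further attention, and the Markov parameters $h_k=CA^{k-1}B$. The task of realization is to turn these parameters into a state-space model of a prescribed order $r$. The Eigensystem Realization Algorithm (ERA)~\cite{kung,juang} does so by truncating the singular value decomposition (SVD) of the block Hankel matrix $H=[h_{i+j+1}]$.

In practice the algorithm never sees $H$ itself. The measurements are noisy, the record is cut off, and for large problems the inputs and outputs are compressed or the SVD is approximated~\cite{tera,minster}. One would like a small change in $H$ to cause a comparably small change in the model. For the ERA this is false: where $\sigma_r(H)=\sigma_{r+1}(H)$, the model can be a discontinuous function of $H$. This raises a basic question. Is the sensitivity inherent in realization at a fixed order, or is there an accurate realization algorithm that is well conditioned on all data?

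\paragraph{Contributions and Content}
We show that such an algorithm exists. Section~\ref{sec:alg} describes SoftERA, which uses the same singular vectors as the ERA, but tapers the singular values near the cutoff and adds a structured damping term. Let $\mc R_r(H)$ be the transfer function that it returns at order $r$. This model is stable, has order at most $r$, and equals the original system whenever that system has order at most $r$. Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eqn:headline}
\|\mc R_r(H)-\mc R_r(\wt H)\|_{\mc H_2}\le c\,\sqrt{\min\{r,\ell+m\}}\;\|H-\wt H\|
\end{equation}
for the Hankel operators $H,\wt H$ of any two stable systems of finite order. Here $\|\cdot\|$ is the spectral norm and $c$ is an absolute constant. Any finite record of Markov parameters qualifies once it is extended by zeros. The $\mc H_2$ error of the model is at most $c\sqrt{\ell+m}\,\sigma_{r+1}(H)$.

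In Section~\ref{ssec:inexact} we treat perturbations that destroy the Hankel structure, for impulse responses of finite length $s$. If the cutoff is at least $4\sigma_{r+1}(H)$, the model computed by randomized subspace iteration approaches the exact SoftERA model at the rate $4^{-q}$ in the number $q$ of iterations. The prefactor depends on $s$ and on the test matrix, but on no gap. Section~\ref{ssec:sharp} shows that the constant in~\eqref{eqn:headline} has optimal order when $\ell$ and $m$ are comparable. It also shows that, with the Hankel norm on the left, every algorithm that reproduces systems of order $r$ loses at least a multiple of $\log r$.

\paragraph{Comparison to related work}
Our starting point is the paper of Minster, Saibaba, Kar, and Chakrabortty~\cite{minster}, who compare the ERA model obtained from approximate singular vectors with the one obtained from exact singular vectors. Their theorem bounds the change in the poles. It assumes a diagonalizable state matrix and small canonical angles, and it involves an eigenvector condition number. The angles are in turn controlled by a singular value gap. Their experiments also measure the change in the Markov parameters, which is the quantity in~\eqref{eqn:headline}. Other perturbation results for the Ho--Kalman algorithm~\cite{oymak} and for balanced truncation~\cite{zhangli} require the perturbation to be small relative to a retained singular value or a gap. By the example in Section~\ref{ssec:era}, some such hypothesis is unavoidable for hard truncation.

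Accuracy alone is classical. Kung's error bound for the ERA carries a factor $\sqrt{r+\ell+m}$~\cite{kung,tera}. Optimal Hankel norm approximation~\cite{aak,glover} gives an $\mc H_2$ error of at most $\sqrt{\min\{\ell,m\}}\,\sigma_{r+1}$, but its continuity is again tied to the multiplicity of the singular values~\cite{peller}. The existence of stable near-best approximations is an established topic in nonlinear approximation; see the survey~\cite{alimov}. For unstructured matrices and tensors, soft thresholding is a Lipschitz substitute for truncation~\cite{acp,bachmayr}. A thresholded Hankel matrix, however, is generally not Hankel, so it does not define a system. We know of no earlier realization map of order $r$ whose Lipschitz constant is independent of both the data and $r$.

The proof borrows two standard tools. One is the description of a Hankel operator by a shift-invariant graph subspace, as in Ball and Helton~\cite{ballhelton}. The other is the Fourier method for operator Lipschitz and commutator estimates~\cite{ap}.

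\section{Background}
This section fixes notation, recalls the ERA, and records two facts about functions of operators. Scalars are complex, and the algorithms return real models for real data.

\subsection{Hankel operators}
Let $\ell_2^d$ be the space of square summable sequences $(v_0,v_1,\dots)$ in $\mb C^d$. For every $d$, we write $S$ for the forward shift on $\ell_2^d$ and $E:\mb C^d\to\ell_2^d$ for the inclusion of the first block. Thus $S^*S=I$ and $E^*S=0$.

Let $\mb H$ be the set of bounded operators $H=[h_{i+j+1}]_{i,j\ge0}:\ell_2^m\to\ell_2^\ell$ of finite rank. They satisfy
\[
S^*H=HS,\qquad h_k=E^*HS^{k-1}E .
\]
By Kronecker's theorem these are exactly the Hankel operators of stable systems~\eqref{eqn:sys}, and the rank is the minimal order. We write transfer functions in the delay variable, $G_H(z)=\sum_{k\ge1}h_kz^k$. For a matrix function on the unit circle, $\|\cdot\|_{L_2}$ is the root mean square of its Frobenius norm. In particular,
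\[
\|G_H\|_{\mc H_2}^2=\|G_H\|_{L_2}^2=\sum_{k\ge1}\|h_k\|_F^2 .
\]

\subsection{Eigensystem Realization Algorithm}\label{ssec:era}
Let $U,\Sigma,V$ hold the $r$ leading singular triplets of $H$, with $\Sigma$ invertible. Up to similarity, the ERA model is
\begin{equation}\label{eqn:era}
A_r=\Sigma^{-1}U^*HSV=V^*SV,\qquad B_r=V^*E,\qquad C_r=E^*U\Sigma .
\end{equation}
If $h_k=0$ for $k\ge s$, this agrees with the least squares formulation in~\cite{minster} for the $s\times s$ block Hankel matrix. If $r=\operatorname{rank}H$, then $V^*S=A_rV^*$ and~\eqref{eqn:era} realizes $G_H$ exactly.

To see the discontinuity, take $\ell=m=r=1$, $h_1=\epsilon$, $h_2=1$, and $h_k=0$ for $k>2$. As $\epsilon\to0^\pm$, the dominant eigenvalue of $H$ tends to $\pm1$ and its eigenvector tends to $(1,\pm1)/\sqrt2$. The ERA model tends to $\pm z/(2\mp z)$, and the two limits differ.

\subsection{Functions of operators}
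We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $f\in C^2(\mb R)$, put
\[
[f]=\|f\|_\infty+\sup_\sigma|\sigma f'(\sigma)|+\|f'\|_{L_2(\mb R)}+\|f''\|_{L_2(\mb R)} .
\]
If $[f]<\infty$, the Fourier transform of $f'$ has $L_1$ norm $\lesssim[f]$. For bounded self-adjoint $D$ and $\wt D$, we also have $\|e^{\ii\lambda D}-e^{\ii\lambda\wt D}\|\le|\lambda|\,\|D-\wt D\|$. Finally, $|f(\sigma)-f(\sigma/t)|\le[f]\log t$ for $t\ge1$. Together these give
\begin{equation}\label{eqn:oplip}
\|f(D)-f(\wt D/t)\|\lesssim[f]\,\bigl(\|D-\wt D\|+t-1\bigr),\qquad t\ge1 .
\end{equation}
We apply this to the dilation $\mc D(H)=\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$. Suppose $f$ vanishes on $(-\infty,1]$, and $U,\Sigma,V$ hold the triplets with $\sigma_i>1$. Then the four blocks of $2f(\mc D(H))$ are $Uf(\Sigma)U^*$, $Uf(\Sigma)V^*$, $Vf(\Sigma)U^*$, and $Vf(\Sigma)V^*$.

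Next, let $\Psi_1,\Psi_2$ be self-adjoint with finite spectra in $[0,1]$, and let $d\in C^\infty([0,1]^2)$. Denote by $d\circ K$ the operator obtained by multiplying the block of $K$ between the eigenspaces $\Psi_1=\psi_1$ and $\Psi_2=\psi_2$ by $d(\psi_1,\psi_2)$. Extending $d$ to a smooth periodic function gives
\begin{equation}\label{eqn:schur}
d\circ K=\sum_{j,k\in\mb Z}d_{jk}\,e^{\ii j\Psi_1}Ke^{\ii k\Psi_2},
\end{equation}
where the coefficients depend only on $d$ and decay faster than any power of $|j|+|k|$.

\section{A Lipschitz algorithm for Eigensystem Realization}\label{sec:alg}
For the model to depend continuously on $H$, a state must fade out as its singular value decreases to the cutoff $\tau$. Tapering its amplitude and its coupling to the other states achieves this. However, tapering also perturbs the state matrix, and a lightly damped pole can amplify such a perturbation without bound. The remedy rests on the fact that the perturbation is generated by operators of rank at most $\ell+m$. We add damping along the directions that these operators generate.

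Define the following functions of a normalized singular value $\sigma>1$:
\begin{equation}\label{eqn:scalars}
\psi=\frac1{1+\sigma^2},\quad
\beta=e^{-(\sigma^2-1)^{-2}},\quad
\varphi=\frac{\sigma\beta^4}{2-\psi},\quad
\eta=\log\varphi,\quad
\omega=\psi\cosh\frac\eta8 .
\end{equation}
For $0\le\sigma\le1$ we keep the formula for $\psi$ and set $\beta=0$. We also use the positive definite kernel
\begin{equation}\label{eqn:kappa}
\kappa(t)=\Bigl(1+|t|+\frac{t^2}3\Bigr)e^{-|t|}=\int_{\mb R}e^{\ii\lambda t}\,d\nu(\lambda),\qquad d\nu=\frac{8\,d\lambda}{3\pi(1+\lambda^2)^3}.
\end{equation}
Algorithm~\ref{alg:soft} gives the method. The damping strength $\mu$ is a sufficiently large absolute constant, the same for all problems.

\begin{algorithm}[ht]
\caption{SoftERA}\label{alg:soft}
\begin{algorithmic}[1]
\REQUIRE $H\in\mb H$ and a cutoff $\tau>0$
\ENSURE a model $(\wh A,\wh B,\wh C)$ with transfer function $\mc G_\tau(H)$
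\STATE Compute the $n$ singular triplets $U,\Sigma,V$ of $H$ with $\sigma_i>\tau$. If $n=0$, return the zero model. Let $\beta_i,\varphi_i,\eta_i,\omega_i$ be the values of~\eqref{eqn:scalars} at $\sigma_i/\tau$.
\STATE With $\Psi=(I+H^*H/\tau^2)^{-1}$ and $\Psi'=(I+HH^*/\tau^2)^{-1}$, form
\[
L=U^*HSV,\qquad \Gamma=U^*(S^*\Psi'S-\Psi')U+V^*(S^*\Psi S-\Psi)V .
\]
\STATE Taper: $F=\operatorname{diag}(\sigma_i\beta_i^4)$ and $N_{ij}=\dfrac{2\beta_i^4\beta_j^4}{\beta_i^4+\beta_j^4}\,L_{ij}$.
\STATE Damp: $\Omega_{ij}=\omega_i\omega_j\,\kappa(\eta_i-\eta_j)\,\Gamma_{ij}$ and $W_{ij}=\mu\tau\,\dfrac{\varphi_i\varphi_j}{\varphi_i+\varphi_j}\,\Omega_{ij}$.
\STATE Return $\wh A=(F+W)^{-1}N$, $\ \wh B=(F+W)^{-1}FV^*E$, $\ \wh C=E^*UF$.
\end{algorithmic}
\end{algorithm}

We will see that $W\succeq0$, so $F+W$ is invertible. Setting $\beta_i=1$ and $W=0$ recovers~\eqref{eqn:era}. To prescribe the order instead of the cutoff, define
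\begin{equation}\label{eqn:Rr}
\mc G_0(H)=G_H,\qquad \mc R_r(H)=\mc G_{\sigma_{r+1}(H)}(H).
\end{equation}

\paragraph{Computational cost}
Apart from the partial SVD and small matrix products, the algorithm applies $\Psi$ and $\Psi'$ to $n$ vectors each. These operators are known on the ranges of $V$ and $U$, and have condition number at most $2$ on the orthogonal complements. Each application therefore needs $O(\log(1/\epsilon))$ conjugate gradient steps for relative accuracy $\epsilon$. For an impulse response of length $s$, products with $H$ and $H^*$ cost $O(\ell ms\log s)$ operations by the block Hankel multiplication in~\cite{minster}. Our analysis treats these linear solves as exact.

\section{Error Analysis}
We first collect the estimates needed for the main theorem and then prove it. Inexact singular vectors and lower bounds follow.

\subsection{Preliminary estimates}
Since $\mc G_\tau(H)=\tau\,\mc G_1(H/\tau)$, we take $\tau=1$ in this subsection. A scalar function inside a matrix product stands for the diagonal matrix of its values at $\sigma_1,\dots,\sigma_n$.

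\paragraph{Low-rank generators}
The Hankel structure enters through the following lemma. It factors several commutators through one orthogonal projection, which will make the factors Lipschitz functions of $H$.

\begin{lemma}\label{lem:gen}
There are a Hilbert space $\mc K$ and contractions $J_{\rm in}:\mc K\to\ell_2^m$ and $J_{\rm out}:\mc K\to\ell_2^\ell$, all independent of $H$, with the following property. Each $H\in\mb H$ determines an orthogonal projection $P$ of rank $\ell+m$ on $\mc K$ such that $Z=J_{\rm in}P$, $Y=S^*Z$, and $Y'=J_{\rm out}P$ satisfy
\begin{equation}\label{eqn:gen}
\begin{aligned}
Y'&=HZ, & ZZ^*&=\Psi-S\Psi S^*,\\
YY^*&=S^*\Psi S-\Psi,\qquad & Y'Y'^*&=S^*\Psi'S-\Psi',\\
ZY^*&=\Psi S-S\Psi, & Y'Y^*&=\Psi'HS-HS\Psi .
\end{aligned}
\end{equation}
If $\wt P$ is the projection for $\wt H/t$, where $\wt H\in\mb H$ and $t\ge1$, then $\|P-\wt P\|\lesssim\|H-\wt H\|+t-1$.
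\end{lemma}

\begin{proof}
Let $\mc K=\ell_2(\mb Z;\mb C^\ell)\oplus\ell_2^m$, and split the first summand as $\mc K_-\oplus\ell_2^\ell$ into negative and nonnegative indices. Let $J_{\rm out}$ and $J_{\rm in}$ be the coordinate projections onto $\ell_2^\ell$ and $\ell_2^m$. Let $\mc V$ be the isometry that acts as the bilateral backward shift on the first summand and as $S$ on the second.

Since $S^*H=HS$, the subspace $\mc M=\mc K_-\oplus\{(Hv,v):v\in\ell_2^m\}$ is invariant under $\mc V$. An element $(y,v)$ of $\mc M$ lies in $\mc V\mc M$ exactly when $E^*v=0$ and $y_{-1}=E^*HS^*v$. Hence $P=P_{\mc M}-\mc VP_{\mc M}\mc V^*$ is an orthogonal projection of rank $\ell+m$. Here
\[
P_{\mc M}=I_{\mc K_-}\oplus\begin{bmatrix}I-\Psi'&H\Psi\\ \Psi H^*&\Psi\end{bmatrix}.
\]
The range of $P$ lies in $\mc M$, so $Y'=HZ$. Taking diagonal blocks of $PP^*=P$ gives the formulas for $ZZ^*$ and $Y'Y'^*$. The other three formulas follow from $S^*S=I$ and $H\Psi=\Psi'H$. For the last claim, apply~\eqref{eqn:oplip} to $\mc D(H)$ with the functions $1/(1+\sigma^2)$ and $\sigma/(1+\sigma^2)$.
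\end{proof}

\paragraph{The scalar weights}
For $\sigma>1$, put $u=(1-2\psi)^{-1}$. Then $\log\beta=-\psi^2u^2$, so $\beta$ is a smooth function of $\psi\in[0,1]$. Moreover,
\begin{equation}\label{eqn:etaprime}
\sigma\frac{d\eta}{d\sigma}=1+16\psi^2(1-\psi)u^3-\frac{2\psi(1-\psi)}{2-\psi}\ge\frac23 .
\end{equation}
Thus $\eta\in\mb R$ is a smooth coordinate on $\sigma>1$. By~\eqref{eqn:etaprime}, the first $\eta$-derivatives of $\psi$, $\log\psi$, $\log\sigma$, and $\log\beta$ are smooth functions of $\psi\in[0,1/2]$. Consequently all their $\eta$-derivatives of positive order are bounded. Considering $\sigma\le2$ and $\sigma\ge2$ separately, we also find
\begin{equation}\label{eqn:sizes}
u\lesssim1+|\eta|,\qquad \beta\asymp\min\{\varphi^{1/4},1\},\qquad \omega\asymp\min\{\varphi^{-1/8},\varphi^{-15/8}\}.
\end{equation}

Let $\|\cdot\|_{(3)}$ be the norm of the $L_2$ Sobolev space of order $3$ on $\mb R$. Let $\mc A$ be the space of functions $f=f_\infty+\omega\,g(\eta)$ on $\sigma>1$, with $f_\infty$ constant, for which $\|f\|_{\mc A}=|f_\infty|+\|g\|_{(3)}$ is finite. Then
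\begin{equation}\label{eqn:Abound}
|f|\lesssim(1+\omega)\|f\|_{\mc A},\qquad |\beta f|\lesssim\|f\|_{\mc A}.
\end{equation}
A function $f(\psi)$ with $f\in C^4[0,1/2]$ can be written as $f(0)+\psi f_1(\psi)$ with $f_1\in C^3$. Since $\psi=\omega\operatorname{sech}(\eta/8)$, it belongs to $\mc A$, with norm $\lesssim\|f\|_{C^4}$. Likewise, multiplication by $2-\psi$ is bounded on $\mc A$ and preserves the condition $f_\infty=0$.

\begin{lemma}\label{lem:sep}
Let subscripts $1,2$ denote evaluation at two arbitrary points $\sigma_1,\sigma_2>1$. The function
\[
a(\sigma_1,\sigma_2)=\frac{\beta_2^4-\beta_1^4}{(\beta_1^4+\beta_2^4)(\psi_1-\psi_2)},
\]
extended continuously to the diagonal, has a representation $a=\int f_\alpha(\sigma_1)g_\alpha(\sigma_2)\,d\alpha$ over a measure space, with $\int\|f_\alpha\|_{\mc A}\|g_\alpha\|_{\mc A}\,d\alpha<\infty$ and $(f_\alpha)_\infty(g_\alpha)_\infty=0$ for every $\alpha$.
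\end{lemma}

\begin{proof}
With $b(\psi)=-\psi^2u^2$, we have $a=\tanh(2b(\psi_2)-2b(\psi_1))/(\psi_1-\psi_2)$. This is the product of a divided difference of $-2b$ and the function $\tanh(w)/w$ at $w=2b(\psi_2)-2b(\psi_1)$. So $a$ is smooth in $(\psi_1,\psi_2)\in[0,1/2)^2$, and each derivative grows at most like a power of $u_1u_2$.

Since $b'(0)=0$, the function $a$ vanishes at $\psi_1=\psi_2=0$. Taylor's formula with integral remainder gives
\[
a=\psi_1a_1(\psi_1)+\psi_2a_2(\psi_2)+\psi_1\psi_2\,a_3(\psi_1,\psi_2),
\]
where the $a_i$ obey growth bounds of the same kind. By~\eqref{eqn:sizes}, all their derivatives in the $\eta$ coordinates grow at most polynomially.

The first two terms are therefore $\omega$ times a Schwartz function of one variable. The third is $\omega_1\omega_2\operatorname{sech}(\eta_1/16)\operatorname{sech}(\eta_2/16)$ times a Schwartz function of $(\eta_1,\eta_2)$. Fourier inversion separates it into factors $\omega\operatorname{sech}(\eta/16)e^{\ii\lambda\eta}$, whose norms in $\mc A$ are $\lesssim(1+|\lambda|)^3$.
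\end{proof}

\begin{lemma}\label{lem:ft}
For $t>0$ and $\lambda\in\mb R$, let $f_{t,\lambda}=\beta^{-1}\omega\,e^{-t/\varphi-\ii\lambda\eta}$ for $\sigma>1$, and $f_{t,\lambda}=0$ for $\sigma\le1$. Then $f_{t,\lambda}\in C^2(\mb R)$ and
\[
[f_{t,\lambda}]\lesssim(1+\lambda^2)\min\{t^{-2/5},t^{-3/2}\}.
\]
\end{lemma}

\begin{proof}
The $\eta$-derivatives of $f=f_{t,\lambda}$ of order at most $2$ are $\lesssim(1+\lambda^2)\beta^{-1}\omega e^{-t/(2\varphi)}$. By~\eqref{eqn:etaprime}, $|\eta'|+|\eta'|^2+|\eta''|\lesssim u^6/\sigma$, where primes denote $\sigma$-derivatives. Since $3/8<2/5$, \eqref{eqn:sizes} gives
\[
|f|+\sigma|f'|+\sigma|f''|\lesssim(1+\lambda^2)\min\{\varphi^{-2/5},\varphi^{-3/2}\}\,e^{-t/(2\varphi)} .
\]
The right side tends to zero as $\sigma\downarrow1$. To finish, use $\varphi^{-k}e^{-t/(2\varphi)}\lesssim t^{-k}$ for $k=2/5$ and $k=3/2$.
\end{proof}

\paragraph{The damping seminorm}
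Put $\YY=[\,U^*Y',\ V^*Y\,]$, so that $\Gamma=\YY\YY^*$ by~\eqref{eqn:gen}. For $\xi\in\mb C^n$, \eqref{eqn:kappa} gives
\begin{equation}\label{eqn:omeganorm}
\|\xi\|_\Omega^2:=\xi^*\Omega\xi=\int\|\YY^*\omega e^{\ii\lambda\eta}\xi\|^2\,d\nu(\lambda).
\end{equation}
The matrix $W$ solves $\varphi^{-1}W+W\varphi^{-1}=\mu\Omega$. Hence
\begin{equation}\label{eqn:Wrep}
W=\mu\int_0^\infty\!\!\int\Xi_{t,\lambda}\Xi_{t,\lambda}^*\,d\nu(\lambda)\,dt\succeq0,\qquad
\Xi_{t,\lambda}=\omega e^{-t/\varphi-\ii\lambda\eta}\,\YY .
\end{equation}
For $|z|\le1$, we use the notation
\[
v=V\xi,\qquad \rho=(I-zS)v,\qquad \nn(\xi)^2=\|\rho\|^2+\|Y^*v\|^2 .
\]
The shift has no eigenvectors, so $\nn$ is a norm on $\mb C^n$.

\begin{lemma}\label{lem:mult}
For all $\xi\in\mb C^n$, $f\in\mc A$, $t>0$, and $|z|\le1$,
\begin{align}
\|Y^*Vf\xi\|+\|Z^*Vf\xi\|&\lesssim|f_\infty|\,\nn(\xi)+\|f\|_{\mc A}\|\xi\|_\Omega,\label{eqn:mult1}\\
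\int\|\Xi_{t,\lambda}^*\xi\|^2\,d\nu(\lambda)&\lesssim\|\xi\|_\Omega^2 .\label{eqn:mult2}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eqn:omeganorm}, $\|\xi\|_\Omega$ is a fixed multiple of the Sobolev norm of order $-3$ of the vector-valued measure $\sum_i\omega_i\xi_i(\YY^*e_i)\,\delta_{\eta_i}$. Integrating $g$ against this measure gives $\|\YY^*\omega g\,\xi\|\lesssim\|g\|_{(3)}\|\xi\|_\Omega$.

From $Y'=HZ$ we get $Z^*V=Y'^*U\Sigma^{-1}$, and $1/\sigma$ has bounded $\eta$-derivatives. This proves~\eqref{eqn:mult1} for $f=\omega g$. For constant $f$, use $Z^*v=Z^*\rho+zY^*v$.

The left side of~\eqref{eqn:mult2} is $\|e^{-t/\varphi}\xi\|_\Omega^2$. The multiplier $\exp(-te^{-\eta})$ is a translate of one fixed function with bounded derivatives. It therefore acts on the Sobolev spaces of order $\pm3$ with norm independent of $t$.
\end{proof}

\subsection{Main result}
We now state the perturbation bound, allowing both the data and the cutoff to change.

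\begin{theorem}\label{thm:main}
Fix a sufficiently large absolute constant $\mu$ in Algorithm~\ref{alg:soft}. There is an absolute constant $c$ such that the following hold for all $\ell,m,r\ge1$ and all $H,\wt H\in\mb H$, with $p=\min\{r,\ell+m\}$.
\begin{enumerate}
\item[(a)] For every $\tau>0$, the matrix $\wh A$ is stable.
\item[(b)] If $\tau\ge\sigma_{r+1}(H)$ and $\wt\tau\ge\sigma_{r+1}(\wt H)$, then
\begin{equation}\label{eqn:main}
\|\mc G_\tau(H)-\mc G_{\wt\tau}(\wt H)\|_{\mc H_2}\le c\sqrt p\,\bigl(\|H-\wt H\|+|\tau-\wt\tau|\bigr).
\end{equation}
\item[(c)] The model $\mc R_r(H)$ is stable, has order at most $r$, and equals $G_H$ if $\operatorname{rank}H\le r$. It satisfies
\[
\begin{aligned}
\|\mc R_r(H)-\mc R_r(\wt H)\|_{\mc H_2}&\le2c\sqrt p\,\|H-\wt H\|,\\
\|G_H-\mc R_r(H)\|_{\mc H_2}&\le c\sqrt{\ell+m}\;\sigma_{r+1}(H).
\end{aligned}
\]
\end{enumerate}
\end{theorem}

The perturbation may have any size, and the singular values and poles may have any multiplicities. The theorem covers every change to the Markov parameters that stays in $\mb H$. Examples are noise on a finite record, truncation of the record, and the tangential projections $h_k\mapsto P_1h_kP_2$ of~\cite{tera,minster}. It also applies to parametric model reduction. A Lipschitz family of Hankel operators yields an $\mc H_2$-Lipschitz family of stable models of order at most $r$, even where singular values cross, and the error at each parameter is controlled by $\sigma_{r+1}$ at that parameter.

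\begin{proof}
The proof has six steps. We will write the difference of two models as a superposition of products, in each of which one factor is bounded at every frequency and the other is small in mean square. Until the last step, $\tau=1$.

\textbf{1. Dissipation and stability.}
Let $T(z)=F+W-zN$ and $A_0=V^*SV=\Sigma^{-1}L$. By~\eqref{eqn:gen}, $(\psi_i-\psi_j)(A_0)_{ij}=(V^*ZY^*V)_{ij}$. Since $(F^{-1}N)_{ij}=2\beta_j^4(\beta_i^4+\beta_j^4)^{-1}(A_0)_{ij}$, Lemma~\ref{lem:sep} gives
\begin{equation}\label{eqn:R}
F^{-1}N=A_0+R,\qquad R=\int f_\alpha V^*ZY^*Vg_\alpha\,d\alpha .
\end{equation}
Put $\theta=2-\psi$, so that $F=\theta\varphi$, and define
\[
M(z)=\varphi^{-1}T(z)=\theta(I-zA_0)-z\theta R+\varphi^{-1}W .
\]
We estimate the three terms for $|z|\le1$.

The operator $J=2I-\Psi$ satisfies $JV=V\theta$, $J\succeq I$, and $J-S^*JS=YY^*$. Therefore
\begin{equation}\label{eqn:energy}
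2\re\xi^*\theta(I-zA_0)\xi=2\re v^*J\rho=\rho^*J\rho+v^*Jv-|z|^2v^*S^*JSv\ge\nn(\xi)^2 .
\end{equation}
In each term of $R$, one of the two scalar factors has zero constant part. So~\eqref{eqn:mult1} gives
\[
|\xi^*\theta R\xi|\le c_0\|\xi\|_\Omega\bigl(\nn(\xi)+\|\xi\|_\Omega\bigr),
\]
where the absolute constant $c_0$ does not depend on $\mu$. Lastly, $2\re\xi^*\varphi^{-1}W\xi=\mu\|\xi\|_\Omega^2$. If $\mu\ge2c_0^2+2c_0+1$, we obtain
\begin{equation}\label{eqn:diss}
2\re\xi^*M(z)\xi\ge\tfrac12\nn(\xi)^2+\|\xi\|_\Omega^2,\qquad|z|\le1 .
\end{equation}
Hence $T(z)=(F+W)(I-z\wh A)$ is invertible on the closed unit disk. This proves (a).

\textbf{2. Bounds on the state.}
Put $B_0=\theta V^*E$ and $\xi(z)=T(z)^{-1}FV^*E=M(z)^{-1}B_0$. We have $E^*\Psi=E^*ZZ^*$ and $E^*v=E^*\rho$. So, for any vector $\xi$,
\begin{equation}\label{eqn:B0}
\|B_0^*\xi\|=\|E^*Jv\|\le2\|\rho\|+\|Z^*v\|\le4\,\nn(\xi).
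\end{equation}
Apply~\eqref{eqn:diss} to $\xi(z)e$ for a unit vector $e$. Its left side is at most $8\,\nn(\xi(z)e)$, so both $\nn(\xi(z)e)$ and $\|\xi(z)e\|_\Omega$ are $\lesssim1$. Lemma~\ref{lem:mult} now gives the \emph{pointwise} bounds
\begin{equation}\label{eqn:point}
\|Y^*Vf\xi(z)\|\lesssim\|f\|_{\mc A},\qquad
\Bigl\|\int\xi(z)^*\Xi_{t,\lambda}\Xi_{t,\lambda}^*\xi(z)\,d\nu(\lambda)\Bigr\|\lesssim1 .
\end{equation}

By~\eqref{eqn:diss} and~\eqref{eqn:B0}, $B_0B_0^*\preceq32(M+M^*)$, and so $\xi(z)\xi(z)^*\preceq32(M^{-1}+M^{-*})$. The mean of $M(z)^{-1}$ over the unit circle is $M(0)^{-1}$. This has norm at most $1$, because $M(0)+M(0)^*\succeq2I$. Thus the mean of $\xi(z)\xi(z)^*$ is at most $64I$, and $\|K\xi\|_{L_2}\le8\|K\|_F$ for every constant operator $K$.

Call an operator \emph{thin} if its rank is at most $4(\ell+m)$. If $n\le r$, we get the \emph{mean square} bound
\begin{equation}\label{eqn:mean}
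\|K\xi\|_{L_2}\lesssim\sqrt p\,\|K\|\qquad\text{for thin }K .
\end{equation}

Replacing $H$ by the Hankel operator $H^*$ exchanges $U$ with $V$ and $YY^*$ with $Y'Y'^*$. It leaves $F,\Omega,W$ unchanged and replaces $N$ by $N^*$. Therefore~\eqref{eqn:point} and~\eqref{eqn:mean} also hold for $\zeta(z)=T(z)^{-*}FU^*E$, with $Y'^*U$ in place of $Y^*V$.

\textbf{3. A formula for the difference.}
To compare two models, we move to spaces that do not depend on $H$. Define
\[
x=V\beta\xi(z),\quad y=U\beta\zeta(z),\quad X_k=U\Sigma\beta^kV^*,\quad \mc T=U\beta^{-1}T(z)\beta^{-1}V^* ,
\]
all of which are zero if $n=0$. Then
\begin{equation}\label{eqn:ambient}
\mc Tx=X_3E,\qquad y^*\mc T=E^*X_3,\qquad z^{-1}\mc G_1(H)=E^*X_3x=y^*X_3E .
\end{equation}

We split $\mc T$ into three parts. The operator $U\beta^{-1}N\beta^{-1}V^*$ equals $\chi\circ(HS)$, relative to the eigenspaces of $\Psi'$ and $\Psi$. Here
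\[
\chi(\psi_1,\psi_2)=\beta_1\beta_2\operatorname{sech}(2\log\beta_1-2\log\beta_2),
\]
extended by zero when $\max\{\psi_1,\psi_2\}\ge1/2$. Each derivative of $\chi$ is bounded by a multiple of $\beta_1\beta_2$ times a power of $u_1u_2$, so $\chi$ is smooth on $[0,1]^2$. It equals $\beta^2$ on the diagonal. Hence $d=(\beta_1^2-\chi)/(\psi_1-\psi_2)$ is smooth as well. By~\eqref{eqn:gen} and~\eqref{eqn:Wrep},
\begin{equation}\label{eqn:split}
\begin{gathered}
\mc T=X_2(I-zS)+z\Delta+\mc W,\qquad \Delta=d\circ(\Psi'HS-HS\Psi)=d\circ(Y'Y^*),\\
\mc W=\mu\int_0^\infty\!\!\int(Uf_{t,\lambda}\YY)(Vf_{t,\lambda}\YY)^*\,d\nu(\lambda)\,dt .
\end{gathered}
\end{equation}

Now assume the hypotheses of (b) with $\tau=1\le\wt\tau\le2$, and put $\delta=\|H-\wt H\|+\wt\tau-1$. A tilde marks an object computed from $\wt H/\wt\tau$ with cutoff $1$, and we write $\nabla X=X-\wt\tau\wt X$. Expanding the right side below and using~\eqref{eqn:ambient} for both models shows that
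\begin{equation}\label{eqn:diff}
z^{-1}\bigl(\mc G_1(H)-\mc G_{\wt\tau}(\wt H)\bigr)=E^*(\nabla X_3)x+\wt y^*(\nabla X_3)E-\wt y^*(\nabla\mc T)x .
\end{equation}

For $k=2,3$, the operator $X_k-H$ is a block of $f(\mc D(H))$ with $f(\sigma)=\sigma(\beta(|\sigma|)^k-1)$. This function is smooth, and it and its derivatives are $O(|\sigma|^{-3})$. So~\eqref{eqn:oplip} gives $\|\nabla X_k\|\lesssim\delta$. The operators $E^*\nabla X_3$ and $(\nabla X_3)E$ are thin. By~\eqref{eqn:mean}, the first two terms of~\eqref{eqn:diff} have $L_2$ norm $\lesssim\sqrt p\,\delta$. It remains to treat the three parts of $\nabla\mc T$.

\textbf{4. The terms $\Delta$ and $\mc W$.}
Both are superpositions of products $K_1K_2^*$, for which
\begin{equation}\label{eqn:prod}
\wt y^*\nabla(K_1K_2^*)\,x=(\wt y^*\nabla K_1)(K_2^*x)+\wt\tau\,(\wt y^*\wt K_1)\bigl((K_2-\wt K_2)^*x\bigr).
\end{equation}
The differences $\nabla K_1$ and $K_2-\wt K_2$ will be thin. We apply~\eqref{eqn:mean} to the factor containing the difference, and~\eqref{eqn:point} to the other factor.

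For $\Delta$, \eqref{eqn:schur} gives $K_1=e^{\ii j\Psi'}Y'$ and $K_2=e^{-\ii k\Psi}Y$. By Lemma~\ref{lem:gen} and~\eqref{eqn:oplip}, the differences have norm $\lesssim(1+|j|+|k|)\delta$. Also, $K_2^*x=Y^*V(e^{\ii k\psi}\beta)\xi(z)$ has norm $\lesssim(1+|k|)^4$, and similarly $\|\wt y^*\wt K_1\|\lesssim(1+|j|)^4$. Summing against the rapidly decaying coefficients $d_{jk}$ gives
\[
\|\wt y^*(\nabla\Delta)x\|_{L_2}\lesssim\sqrt p\,\delta .
\]

For $\mc W$, we have $K_1=Uf_{t,\lambda}\YY$ and $K_2=Vf_{t,\lambda}\YY$. Their blocks are products of blocks of $2f_{t,\lambda}(\mc D(H))$ with $Y'$ or $Y$. So the differences have norm $\lesssim[f_{t,\lambda}]\,\delta$. Moreover, $K_2^*x=\Xi_{t,\lambda}^*\xi(z)$ and $\wt K_1^*\wt y=\wt\Xi_{t,\lambda}^*\wt\zeta(z)$. For fixed $t$, integrate~\eqref{eqn:prod} in $\lambda$, using
\begin{equation}\label{eqn:cs}
\Bigl\|\int P_\lambda Q_\lambda\,d\nu\Bigr\|_F^2\le\int\|P_\lambda\|_F^2\,d\nu\cdot\Bigl\|\int Q_\lambda^*Q_\lambda\,d\nu\Bigr\|
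\end{equation}
for the first product and its adjoint version for the second. This yields
\[
\|\wt y^*(\nabla\mc W)x\|_{L_2}\lesssim\sqrt p\,\delta\int_0^\infty\Bigl(\int[f_{t,\lambda}]^2\,d\nu(\lambda)\Bigr)^{1/2}dt\lesssim\sqrt p\,\delta ,
\]
by Lemma~\ref{lem:ft} and the finiteness of $\int(1+\lambda^2)^2d\nu$.

\textbf{5. The shift residual.}
The remaining term is $\wt y^*(\nabla X_2)(I-zS)x$. Here $\nabla X_2$ need not be thin, so we extract thin factors from $(I-zS)x$. By~\eqref{eqn:R}, the function $\xi=\xi(z)$ satisfies $(I-zA_0)\xi=V^*E+zR\xi-F^{-1}W\xi$. Writing $\beta(\Psi)=V\beta V^*$, we obtain
\[
(I-zS)x=V\beta V^*E+zV\beta R\xi-V\beta F^{-1}W\xi+z\bigl(\beta(\Psi)S-S\beta(\Psi)\bigr)V\xi .
\]
Each term is a superposition of a constant thin operator times a pointwise bounded function.
\begin{itemize}
\item The first term is itself thin, with norm at most $1$.
\item The second is $z\int(V\beta f_\alpha V^*Z)(Y^*Vg_\alpha\xi)\,d\alpha$. The two factors have norms $\lesssim\|f_\alpha\|_{\mc A}$ and $\lesssim\|g_\alpha\|_{\mc A}$, by~\eqref{eqn:Abound} and~\eqref{eqn:point}.
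\item The third is $-\mu\iint(V\beta F^{-1}\Xi_{t,\lambda})(\Xi_{t,\lambda}^*\xi)\,d\nu\,dt$. By~\eqref{eqn:sizes}, the first factor has norm
\[
\lesssim\sup_{\sigma>1}\beta\omega\varphi^{-1}e^{-t/\varphi}\lesssim\min\{t^{-7/8},t^{-23/8}\},
\]
which is integrable in $t$. The second factor is handled by~\eqref{eqn:cs} and~\eqref{eqn:point}.
\item In the fourth, the commutator is $d'\circ(ZY^*)$, where $d'$ is the divided difference of $\beta$ as a function of $\psi$. By~\eqref{eqn:schur}, the term equals $z\sum d'_{jk}(e^{\ii j\Psi}Z)(Y^*Ve^{\ii k\psi}\xi)$. The two factors have norms $\le1$ and $\lesssim(1+|k|)^4$.
\end{itemize}
Multiplying a thin operator by $\nabla X_2$ keeps it thin. The bound~\eqref{eqn:mean} for $\wt\zeta$ therefore gives
\[
\|\wt y^*(\nabla X_2)(I-zS)x\|_{L_2}\lesssim\sqrt p\,\delta .
\]

\textbf{6. Arbitrary cutoffs.}
After rescaling, Steps 3--5 prove~\eqref{eqn:main} whenever the cutoffs are positive and their ratio is at most $2$.

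For general $0<\tau\le\wt\tau$, first keep $H$ fixed and raise its cutoff from $\tau$ to $\wt\tau$ in steps of ratio at most $2$. The number of states stays at most $r$, and the bounds add up to a multiple of $\sqrt p\,(\wt\tau-\tau)$. Then replace $H$ by $\wt H$ at the cutoff $\wt\tau$.

For fixed $H$ and $\tau\downarrow0$, eventually $n=\operatorname{rank}H$. In addition $\beta_i\to1$ and $\omega_i\to0$, while $\tau\varphi_i$ and $\Gamma$ stay bounded. Hence $W\to0$, and the model tends to the exact realization~\eqref{eqn:era}, which is minimal and therefore stable. So $\mc G_\tau(H)\to G_H$ in $\mc H_2$, and~\eqref{eqn:main} extends to zero cutoffs. This proves (b).

The first bound in (c) follows from (b) and $|\sigma_{r+1}(H)-\sigma_{r+1}(\wt H)|\le\|H-\wt H\|$. For the second, use (b) with $\wt H=H$, $\tau=\sigma_{r+1}(H)$, $\wt\tau=0$, and the order parameter taken to be at least $\operatorname{rank}H$. The other claims in (c) follow from (a) and~\eqref{eqn:Rr}.
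\end{proof}

\subsection{Inexact singular vectors}\label{ssec:inexact}
An approximate SVD is the exact SVD of a nearby matrix, which is usually not Hankel. For finite impulse responses, SoftERA tolerates such errors at the price of a factor $s^2$, again with no gap. Finite matrices are extended by zeros, and $\|G\|_{\mc H_\infty}=\sup_{|z|\le1}\|G(z)\|$.

\begin{theorem}\label{thm:inexact}
Fix a sufficiently large absolute constant $\mu$. There are absolute constants $c$ and $c_1\in(0,1/2]$ with the following property. Suppose $h_k=0$ for $k>s$, $\tau>0$, and $0<\epsilon\le c_1s^{-2}$. Let $\wt H$ be any $s\ell\times sm$ matrix with $\|H-\wt H\|\le\epsilon\tau$. Apply Algorithm~\ref{alg:soft} to $\wt H$, with $\Gamma+5\epsilon I$ in place of $\Gamma$. Then the resulting model $\wt G$ is stable, and
\[
\|\wt G-\mc G_\tau(H)\|_{\mc H_\infty}\le c\,s^2\epsilon\tau .
\]
\end{theorem}

\begin{proof}
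Take $\tau=1$. In this proof $Z,Y,Y'$ belong to $H$, and the other objects belong to the run on $\wt H$. The symbol $O(\epsilon)$ denotes an operator of norm $\lesssim\epsilon$. By the resolvent identity for $(\mc D(\cdot)-\ii I)^{-1}$, the operators $\Psi$, $\Psi'$, and $\wt H\Psi$ are within $\epsilon$ of their counterparts for $H$.

\textbf{1. Absorbing the defects.}
With $\YY=[\,U^*Y',\ V^*Y\,]$, we have $\Gamma+5\epsilon I\succeq\YY\YY^*+\epsilon I$. By the Schur product theorem, $\|\xi\|_\Omega^2$ is at least the integral in~\eqref{eqn:omeganorm} plus $\epsilon\|\omega\xi\|^2$. In particular $W\succeq0$. Next, $v=V\xi$ is supported in the first $s$ blocks, and there it agrees with $\sum_{k<s}(zS)^k\rho$. Thus
\begin{equation}\label{eqn:absorb}
\epsilon\|\omega\xi\|^2\le\|\xi\|_\Omega^2,\qquad \|\xi\|\le s\,\nn(\xi).
\end{equation}
Since $Z^*V=Y'^*U\Sigma^{-1}+O(\epsilon)$, the first inequality shows that~\eqref{eqn:mult1} still holds.

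\textbf{2. Dissipation.}
We use only that $\Sigma^{-1}L=A_0+O(\epsilon)$. This makes the argument apply to the adjoint pencil too, because $\|S^*\wt H-\wt HS\|\le2\epsilon$. Formula~\eqref{eqn:R} becomes
\[
F^{-1}N=A_0+R+O(\epsilon)+\int f_\alpha\,O(\epsilon)\,g_\alpha\,d\alpha ,
\]
and the right side of~\eqref{eqn:energy} decreases by at most $2\epsilon\|\xi\|^2$. By~\eqref{eqn:Abound} and~\eqref{eqn:absorb}, the total loss in the lower bound for $2\re\xi^*M\xi$ is
\[
\lesssim\epsilon\bigl(\|\xi\|^2+\|\omega\xi\|^2\bigr)\le c_1\nn(\xi)^2+\|\xi\|_\Omega^2,
\]
with an implied constant independent of $\mu$. For small $c_1$ and large $\mu$, \eqref{eqn:diss} therefore holds with $1/4$ in place of $1/2$. This proves stability.

The bound~\eqref{eqn:B0} acquires the extra term $\epsilon\|\xi\|\le\nn(\xi)$. As before, $\nn(\xi(z)e)\lesssim1$ for unit vectors $e$. By~\eqref{eqn:absorb}, $\|x\|\lesssim s$, and likewise $\|y\|\lesssim s$. The same bounds hold for the exact run on $H$.

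\textbf{3. Comparing the models.}
The identity~\eqref{eqn:diff} does not use the Hankel structure. So it suffices to show that $X_3$ and $\mc T$ differ from their exact counterparts by $O(\epsilon)$. For $X_2$ and $X_3$, this is~\eqref{eqn:oplip}.

The splitting of $\mc T$ in~\eqref{eqn:split} holds with $\Delta=d\circ(\Psi'\wt HS-\wt HS\Psi)$, and
\[
\Psi'\wt HS-\wt HS\Psi=(\wt H\Psi)S-S^*(\wt H\Psi)+O(\epsilon)=Y'Y^*+O(\epsilon).
\]
By~\eqref{eqn:schur}, $\Delta$ changes by $O(\epsilon)$.

Finally, $\mc W=\mu\iint Uf_{t,\lambda}(\Gamma+5\epsilon I)\overline{f_{t,\lambda}}V^*\,d\nu\,dt$. The integrand is a sum of three products. Each consists of a block of $2f_{t,\lambda}(\mc D(\wt H))$, one of the operators $S^*\Psi'S-\Psi'$, $S^*\Psi S-\Psi$, $5\epsilon I$, and the adjoint of such a block. It therefore changes by $\lesssim\epsilon[f_{t,\lambda}]^2$, which is integrable by Lemma~\ref{lem:ft}.
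\end{proof}

We apply this to randomized subspace iteration~\cite{hmt}, viewing $H$ as an $s\ell\times sm$ matrix with $r\le s\min\{\ell,m\}$. Given a test matrix $\Phi$, let $Q$ be an orthonormal basis for the range of $(HH^*)^qH\Phi$. Let $\wh U,\wh\Sigma,\wh V$ hold the singular triplets of $QQ^*H$ whose singular values exceed $3\tau/4$, and put
\begin{equation}\label{eqn:Htilde}
\wt H=\wh U\wh\Sigma\wh V^*+H(I-\wh V\wh V^*).
\end{equation}
Let $\Phi_1$ and $\Phi_2$ be the coordinates of $\Phi$ along the $r$ leading and the remaining right singular vectors of $H$. Assume that $\Phi_1$ has full row rank, and put $\Lambda=\|\Phi_2\Phi_1^\dagger\|$. For real data and a standard Gaussian $\Phi$ with $r+k$ columns, $k\ge2$, the rank condition holds almost surely and $\mb E\Lambda^2\le smr/(k-1)$~\cite[Propositions 10.1 and 10.2]{hmt}.

\begin{corollary}\label{cor:rand}
Suppose $h_k=0$ for $k>s$, $\tau>0$, and $\tau\ge4\sigma_{r+1}(H)$. Let $\epsilon>0$ satisfy $\Lambda4^{-q}\le\epsilon\le c_1s^{-2}$. Then the matrix~\eqref{eqn:Htilde} satisfies $\|H-\wt H\|\le\epsilon\tau$, and its singular triplets above $\tau$ are among the computed triplets. The model of Theorem~\ref{thm:inexact} is therefore stable, has order at most $r$, and lies within $cs^2\epsilon\tau$ of $\mc G_\tau(H)$ in $\mc H_\infty$.
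\end{corollary}

\begin{proof}
Take $\tau=1$. Split the SVD as $H=H_1+H_2$, where $H_1$ contains the singular values above $1/2$. These are among the first $r$. The matrix
\[
(HH^*)^qH\Phi\Phi_1^\dagger=U_r\Sigma_r^{2q+1}+U_\perp\Sigma_\perp^{2q+1}\Phi_2\Phi_1^\dagger
\]
is annihilated by $I-QQ^*$. Keeping the columns that belong to $H_1$ and dividing the $i$th by $\sigma_i^{2q}$ gives
\[
\epsilon_0:=\|(I-QQ^*)H_1\|\le\Lambda\,\sigma_{r+1}^{2q+1}\,2^{2q}\le\epsilon/4 .
\]

Let $\gamma_U$ and $\gamma_V$ be the norms of the components of $\wh U$ and $\wh V$ orthogonal to the ranges of $H_1$ and $H_1^*$. The equations $\wh V\wh\Sigma=H^*\wh U$ and $\wh U\wh\Sigma=QQ^*H\wh V$ give
\[
\tfrac34\gamma_V\le\tfrac12\gamma_U,\qquad \tfrac34\gamma_U\le\epsilon_0+\tfrac12\gamma_V .
\]
Hence $\gamma_V\le2\epsilon_0$, and $\|H-\wt H\|=\|(I-QQ^*)H\wh V\|\le\epsilon_0+\gamma_V/2\le\epsilon$.

The second term of~\eqref{eqn:Htilde} is annihilated by $\wh U^*$ on the left and by $\wh V$ on the right. Splitting it along $QQ^*$ and $I-QQ^*$ bounds its squared norm by $(3/4)^2+(1/2+\epsilon_0)^2<1$. So it contributes no singular value above $1$. Finally, $\wh\Sigma$ has at most $r$ diagonal entries, because $\sigma_{r+1}(QQ^*H)\le1/4$.
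\end{proof}

The corollary assumes nothing about $\sigma_r$ or about how the singular values cluster around $\tau$.

\subsection{Sharpness}\label{ssec:sharp}
Two limitations apply to every realization algorithm that reproduces systems of the target order.

\begin{proposition}\label{prop:lower}
Let $\mc R$ map $\mb H$ to stable systems of order at most $r$, with $\mc R(H)=G_H$ whenever $\operatorname{rank}H\le r$.
\begin{enumerate}
\item[(a)] The Lipschitz constant of $\mc R$ into $\mc H_2$ is at least $\sqrt{\min\{r,\ell,m\}}$.
\item[(b)] Let $\ell=m=1$. If the output is measured by the norm of its Hankel operator, then the Lipschitz constant of $\mc R$ is at least $\frac18\log r$.
\end{enumerate}
\end{proposition}

Part (a) matches Theorem~\ref{thm:main} up to a constant factor when $\ell$ and $m$ are comparable, and also when $r\le\min\{\ell,m\}$. Part (b) rules out an order-independent version of the theorem in the Hankel norm, and hence in the larger $\mc H_\infty$ norm.

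\begin{proof}
For (a), compare the zero system with the system whose only nonzero Markov parameter is $h_1$, a partial isometry of rank $\min\{r,\ell,m\}$.

For (b), identify systems with their transfer functions, equipped with the Hankel norm. Suppose $\mc R$ is $K$-Lipschitz, and let $\mc P_k=\operatorname{span}\{z,\dots,z^k\}$. We linearize at the delay $z^r$. Constants in $O(\cdot)$ may depend on $r$ here.

A system of order at most $r$ has the form $G=\mathsf p/\mathsf q$ with $\mathsf p\in\mc P_r$ and $\mathsf q-1\in\mc P_r$. If $G-z^r=O(\epsilon)$, comparing coefficients in $\mathsf q\,(G-z^r)=\mathsf p-z^r\mathsf q$ gives $\mathsf q-1=O(\epsilon)$. Hence
\[
G-z^r=\mathsf p-z^r\mathsf q+O(\epsilon^2),\qquad \mathsf p-z^r\mathsf q\in\mc P_{2r}.
\]
Conversely, every element of $\mc P_{2r}$ of size $O(\epsilon)$ equals $\mathsf p-z^r\mathsf q$ for such a pair, and $\mathsf p/\mathsf q$ is stable for small $\epsilon$.

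The maps $g\mapsto(\mc R(z^r+\epsilon g)-z^r)/\epsilon$ on $\mc P_{3r}$ are $K$-Lipschitz and vanish at zero. By the preceding paragraph and a diagonal argument, they converge pointwise along some sequence $\epsilon\to0$ to a $K$-Lipschitz retraction of $\mc P_{3r}$ onto $\mc P_{2r}$.

By a theorem of Lindenstrauss~\cite[Section 7.1]{bl}, a finite-dimensional subspace that is a $K$-Lipschitz retract of a Banach space is the range of a real-linear projection of norm at most $K$. Average this projection over the isometries $g(z)\mapsto e^{\ii t_1}g(e^{\ii t_2}z)$. The result is the map that deletes the powers above $z^{2r}$, so this map has norm at most $K$.

Now take Fej\'er's polynomial $g=z^{2r}\sum_{k=1}^r(z^{-k}-z^k)/k$. Its Hankel norm is at most its supremum on the unit circle, which is at most $4$. Its truncation has Markov parameters $h_{2r-k}=1/k$ for $1\le k\le r$. Testing the corresponding Hankel matrix on the constant vector of length $2r$ shows that its norm is at least
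\[
\frac1{2r}\sum_{k=1}^r\frac{2r-k}{k}\ge\frac12\log r .
\]
Therefore $K\ge\frac18\log r$.
\end{proof}

\section{Conclusions and Future work}
Stable discrete-time systems can be realized at a fixed order by a map that is globally Lipschitz from the Hankel norm to the $\mc H_2$ norm. The constant is $O(\sqrt{\min\{r,\ell+m\}})$, and the error is $O(\sqrt{\ell+m}\,\sigma_{r+1})$. In these norms, the dependence on singular value gaps is therefore caused by hard truncation and can be removed.

Several questions remain open. We chose the taper to keep the proof short, we have not evaluated $\mu$ or $c$ numerically, and we report no experiments. A practical implementation will need tuned weights and an analysis of rounding errors. We do not know whether $\ell+m$ can be replaced by $\min\{\ell,m\}$ in Theorem~\ref{thm:main}, or whether the lower bound $\log r$ in the Hankel norm is attained. Finally, we extend a finite record by zeros, which is appropriate when the impulse response has decayed. Records that stop before the transient has died out call for a different construction.

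\end{document}
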